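# A Polynomial-Time Approximation Scheme for Multi-Stage Stochastic Capacity Expansion with a Fixed Number of Facilities

Claude

*Autonomous unpublished manuscript*

*Subject Classifications: Analysis of algorithms: approximation schemes. Facilities/equipment planning: capacity expansion. Programming: stochastic, integer.*

## Abstract

Capacity expansion with fixed charges and uncertain data leads to multi-stage stochastic integer programs. For several interacting facilities, the known performance guarantees are asymptotic or depend on the data. This paper gives a polynomial-time approximation scheme for every fixed number of facilities. It applies to any explicitly given scenario tree with non-negative data, and it meets all demands exactly. The scheme extends to arbitrary monotone expansion and operating cost functions, given by evaluation oracles, with a capacity vector of fixed dimension. For Markovian data, we obtain a running time quasi-polynomial in the horizon, although there may be exponentially many scenarios. This requires deterministic expansion bounds, investment costs known within a constant factor, and no expansion costing more than a polynomial multiple of the optimum. The time is polynomial if each facility's positive expansion bounds are also polynomially related. Unless $\mathcal P=\mathcal{NP}$, there is no fully polynomial scheme for two facilities, and no approximation scheme for an unrestricted number of facilities.

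## 1 Introduction

A firm that expands its capacity must weigh economies of scale against the value of waiting for information. When several facilities can serve the same products, their expansions must also be planned together. The standard model of these decisions is a stochastic program on a scenario tree, with integer variables in every stage. Exact methods include those of Ahmed, King & Parija (2003), Singh, Philpott & Wood (2009), and Zou, Ahmed & Sun (2019). Since the problem is $\mathcal{NP}$-hard, it is natural to ask how closely it can be approximated in polynomial time.

Ahmed & Sahinidis (2003) took up this question for a fixed set of facilities and a growing horizon $n$. They proposed a heuristic based on linear programming and analyzed it on random instances whose demands have bounded moments, concluding that its error is $o(n)$. In that regime a scenario needs only $o(n)$ expansions, and the allocation costs dominate the objective. Huang & Ahmed (2009), Taghavi & Huang (2016), and Yu & Shen (2024) analyzed rounding methods for related models. All these bounds are asymptotic or data dependent. None allows the user to prescribe the accuracy on a given instance.

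Dynamic programming gives arbitrary accuracy when a single number links consecutive periods (van Hoesel & Wagelmans 2001, Halman, Klabjan, Li, Orlin & Simchi-Levi 2014). Vector states are more difficult. Chen, Dawande & Janakiraman (2014) obtained an additive guarantee in pseudo-polynomial time under discrete convexity. Halman & Nannicini (2019) showed that monotone convex functions of two variables need not have compact approximations, and that the two-dimensional version of their oracle model has no polynomial-time approximation scheme (PTAS). A PTAS is known for one-period knapsack problems of fixed dimension (Frieze & Clarke 1984), and for the deterministic incremental knapsack problem with one resource (Aouad & Segev 2023).

In this paper, we prove the following results.

1. The model of Ahmed & Sahinidis (2003) has a PTAS for every fixed number $m$ of facilities, on any explicit scenario tree with non-negative data. The error is at most $\varepsilon$ times the *investment* cost of an optimal solution (Corollary 4.7).
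2. The scheme extends to arbitrary monotone expansion and operating costs given by oracles, with no convexity or continuity assumption (Theorem 4.6).
3. With Markovian data, the scenario tree need not be built. Under the restrictions on the investment data stated in the abstract, the running time is polynomial or quasi-polynomial in the horizon (Theorem 5.2).
4. Unless $\mathcal P=\mathcal{NP}$, neither a fully polynomial scheme for $m=2$ nor a PTAS for unrestricted $m$ exists. In the oracle model, when an expansion may affect two resources, our exponent $O(m/\varepsilon)$ is optimal for deterministic algorithms (Section 6).

To our knowledge, the first result is new even for two facilities and one scenario.

Our method restricts the plans instead of approximating the value function. For each facility we construct a capacity grid of polynomial size, without looking at demands or operating costs. We then show that a little additional investment moves any plan onto the grid without losing capacity in any scenario.

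The proof borrows heavy paths from Sleator & Tarjan (1983), and the device of choosing the cheapest of several classes from Hochbaum & Maass (1985). Treating capacities through their order recalls the priority covering problems of Chakrabarty, Grant & Könemann (2010). Pruning states and counting the survivors is also the strategy of Aouad & Segev (2023). The main new step is Proposition 4.4.

Section 2 states the models. Section 3 describes the scheme, and Section 4 analyzes it. Section 5 treats Markovian uncertainty, and Section 6 gives the lower bounds.

## 2 Problem Statement

In this section, we state the fixed-charge model and embed it in a more general one. In a rooted tree, $v'\preceq v$ means that $v'$ lies on the path from the root to $v$, endpoints included. The parent of $v$ is $v^-$. Logarithms are to base 2 unless indicated.

The data are non-negative rationals, indexed by facilities $i=1,\dots,m$, products $j$, and nodes $v$ of the scenario tree:

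- $p_v$: probability of reaching $v$;
- $\alpha_{iv},\beta_{iv}$: variable and fixed expansion costs;
- $U_{iv},X_{i0}$: expansion bound and initial capacity;
- $\delta_{ijv},\mu_{ij},d_{jv}$: allocation cost, yield, and demand.

With expansions $X$, set-ups $Y$, and allocations $W$, the model of Ahmed & Sahinidis (2003) reads, in node form,

$$
\begin{aligned}
\text{(SCAP)}:\quad \min\ &\sum_v p_v\sum_i\Big(\alpha_{iv}X_{iv}+\beta_{iv}Y_{iv}+\sum_j\delta_{ijv}W_{ijv}\Big)\\
\text{s.t. }\ &0\le X_{iv}\le U_{iv}Y_{iv},\qquad Y_{iv}\in\{0,1\},\qquad W_{ijv}\ge0,\\
&\sum_jW_{ijv}\le X_{i0}+\sum_{v'\preceq v}X_{iv'},\qquad \sum_i\mu_{ij}W_{ijv}=d_{jv}.
\end{aligned}
$$

Indexing by nodes enforces non-anticipativity. We assume feasibility and write $z^*$ for the optimal value.

The *monotone expansion problem* is defined on a rooted tree with $N$ nodes. Each node $v$ has a non-decreasing function $A_v:\mathbb R_+\to\mathbb R_+^m$ and a non-increasing function $Q_v:\mathbb R^m_+\to[0,\infty]$. An outlay $b_v$ buys the capacity vector $A_v(b_v)$, and $Q_v$ is the operating cost. Probabilities are absorbed into the costs, and the value $\infty$ expresses hard constraints. The problem is

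$$
\text{(MEP)}:\quad \min_{b\ge0}\ z(b)=\sum_v\Big[b_v+Q_v\Big(\sum_{v'\preceq v}A_{v'}(b_{v'})\Big)\Big].
$$

We access $A_v$ and $Q_v$ only by evaluating them. Let $\Delta\ge1$ bound the number of non-constant coordinates of any $A_v$.

To write (SCAP) in this form, replace each node by a chain of $m$ nodes. At the $i$th node of the chain, an outlay $b$ adds to facility $i$ the amount

$$\max\{X\in[0,U_{iv}]:\ X=0\ \text{ or }\ p_v(\beta_{iv}+\alpha_{iv}X)\le b\}.$$

At the last node of the chain, the operating cost is the value of the allocation linear program with costs $p_v\delta_{ijv}$. At the other nodes it is zero. Thus $\Delta=1$.

A feasible solution of (SCAP) gives a plan $b$ of no greater cost, with $\sum_vb_v$ equal to its expected investment. Conversely, a plan with $z(b)<\infty$ gives a feasible solution of cost at most $z(b)$.

## 3 An Approximation Scheme

In this section, we describe the algorithm for (MEP). Simply rounding capacities does not work, since an arbitrarily small shortfall may be infinitely expensive. Rounding errors must instead be covered by spare capacity, as in the following special case.

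**Example.** Suppose that each of $n$ periods offers one indivisible expansion at unit cost, and that the sizes increase with time. A plan is a binary string. Make a spare purchase at every $L$th period in which the string switches from 1 to 0. This raises the cost by a fraction at most $1/L$. Since the latest spare purchase, the string has switched at most $2L$ times, so this part of it has only $n^{O(L)}$ possible forms. The earlier purchases total at most $n$ times the latest spare one, so it suffices to record their sum coarsely. □

In general, sizes and costs are unrelated and the tree branches. The algorithm receives an accuracy $\varepsilon\in(0,1]$ and an investment estimate $\Lambda>0$. Let $B$ be the least power of two with $B\ge2N/\varepsilon$, and put

$$\eta=\Lambda/B,\qquad L=\lceil36\Delta/\varepsilon\rceil.$$

Outlays are restricted to the values $\eta\ell$, with *levels* $\ell\in\{0,\dots,B\}$. There are three phases:

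I. Break the expansions into items, and list a small family of item sets.

II. Build a capacity grid around the total sizes of these sets.

III. Optimize over the grid by dynamic programming.

Phases I and II treat each coordinate separately. We fix one and write $g_v(\ell)$ for that coordinate of $A_v(\eta\ell)$.

### 3.1 Phase I: Constructing a family of item sets

Replace each node $v$ by a chain of *items* $(v,a)$, for $a=1,2,4,\dots,B$. The item $x=(v,a)$ has weight and size

$$w_x=a,\qquad u_x=g_v(a)-g_v(\lfloor a/2\rfloor).$$

We extend $w$ and $u$ additively to sets. The items form a rooted tree with $M\le B^2$ vertices and total weight less than $B^2$. Let $\pi(v)$ be its root path ending at the last item of $v$.

Order the items by size, breaking ties by a fixed rule. The symbol $<$ and the words "larger" and "smaller" refer to this strict order. A *window* at $v$ is a set $\{x\in\pi(v):x>s\}$, where $s$ is an item or $-\infty$.

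Join each non-leaf item to a child with the most descendants. This partitions the items into *heavy paths*. Passing to any other child at least halves the number of descendants. Hence $\pi(v)$ meets $h\le1+\log M$ heavy paths $H_1,\dots,H_h$, numbered from the root, and meets each in an initial segment.

For an item set $C$ and a budget $\theta$, define $\mathrm{Fill}(C,\theta)$ as follows. Scan $C$ from largest to smallest. Accept an item whenever its weight is at most the remaining budget, and deduct that weight. The result is the set of accepted items.

A *description* consists of the following data:

(a) a node $v$ and a window $R$ at $v$;

(b) a list of fewer than $L$ pairs $(q_j,y_j)$ of items of $\pi(v)$, each with an integer budget $\theta_j\in[0,B^2]$;

(c) a subset of the *special* items, meaning the items of $R$ that occur in the list;

(d) powers of two $B^2\ge a_0\ge a_1\ge\dots\ge a_h\ge1$ and, for each $r=1,\dots,h$, a multiple $\theta'_r$ of $a_r$ in $[0,La_{r-1})$.

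A description divides the non-special items of $R$ into cells. Such an item $x$ belongs to $C_j$ if $j$ is the first index for which

$$x\text{ lies on the heavy path of }y_j,\qquad x\preceq y_j,\qquad x<q_j. \tag{1}$$

If there is no such index, then $x$ belongs to $C'_r$, where $H_r$ is its heavy path. The *described set* is the union of:

- the subset chosen in (c);
- the sets $\mathrm{Fill}(C_j,\theta_j)$;
- the sets $\{x\in C'_r:w_x<a_r\}$;
- the sets $\mathrm{Fill}(\{x\in C'_r:w_x\ge a_r\},\theta'_r)$.

Let $\mathcal F$ be the family of all described sets.

**Lemma 3.1** *The family $\mathcal F$ can be listed in time $B^{O(L)}$.*

*Proof:* Parts (a)–(c) allow $B^{O(L)}$ choices. In (d), the $a_r$ form a monotone sequence of length $h+1$ with $1+2\log B$ possible values. There are at most $2^{h+1+2\log B}\le4MB^2$ such sequences. For each, the number of choices of the $\theta'_r$ is

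$$\prod_{r=1}^h\frac{La_{r-1}}{a_r}\le L^hB^2\le(2M)^{\log L}B^2.\qquad\square$$

### 3.2 Phase II: Constructing the capacity grid

Let $\mathcal U$ be the set of all increments $g_v(\ell')-g_v(\ell)$, over all nodes $v$ and levels $\ell\le\ell'$. Note that $0\in\mathcal U$. An *anchor* at $v$ is a number

$$\sum_{v'\preceq v}g_{v'}(0)+u(F)-(f_1+\dots+f_L),\qquad F\in\mathcal F,\quad f_1,\dots,f_L\in\mathcal U.$$

The *grid* at $v$ consists of the non-negative numbers

$$\omega+j\sigma/N,\qquad \omega\text{ an anchor at }v,\quad\sigma\in\mathcal U,\quad j\in\mathbb Z,\quad|j|\le(BM+1)N. \tag{2}$$

By Lemma 3.1, it has $B^{O(L)}$ points. It does not depend on the functions $Q_v$.

### 3.3 Phase III: Constructing a plan

Let $\Gamma_v$ be the product of the $m$ grids at $v$. For $k\in\Gamma_{v^-}$, or $k=0$ at the root, compute from the leaves upward

$$\Phi_v(k)=\min\Big\{\eta\ell+Q_v(k')+\sum_{v'\text{ child of }v}\Phi_{v'}(k')\Big\}. \tag{3}$$

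The minimum is over levels $\ell$ and vectors $k'\in\Gamma_v$ with $k'\le k+A_v(\eta\ell)$. Following the minimizers from the root gives a plan $b^H$. If $\Phi_{\rm root}(0)=\infty$, take $b^H=0$.

**Proposition 3.2** *We have $z(b^H)\le\Phi_{\rm root}(0)$. The algorithm uses $(2N/\varepsilon)^{O(m\Delta/\varepsilon)}$ arithmetic operations and function evaluations.*

*Proof:* Suppose that $\Phi_{\rm root}(0)$ is finite. By induction from the root, the true capacity at each node is at least the chosen vector $k'$. The first claim follows because $Q_v$ is non-increasing. The second follows from $|\Gamma_v|\le B^{O(mL)}$. □

## 4 Worst-Case Analysis

In this section, we show that little is lost by working on the grid. Until Theorem 4.6, we consider one coordinate. We begin with three combinatorial lemmas.

**Lemma 4.1** *Let $Z$ be a totally ordered set of vertices of a rooted tree. Then $Z$ can be colored with $L$ colors so that, for every color class $E$ and every root path, fewer than $L$ elements of $Z$ on the path are larger than all elements of $E$ on the path. The color of $x$ depends only on the elements of $Z$ on the root path to $x$, and their order.*

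*Proof:* Let $T(x)$ consist of the $L$ largest elements of $Z$ on the root path to $x$, or all of them if there are fewer. We color from the root down, keeping the colors within each $T(x)$ distinct.

If $x\in T(x)$, then $T(x)\setminus\{x\}$ is a subset of $T(x^-)$ with at most $L-1$ elements. Give $x$ the first color not used on this subset. Otherwise $T(x)=T(x^-)$, and if $x\in Z$ we give it color 1.

If a root path contains at least $L$ elements of $Z$, every color now occurs among its $L$ largest. If it contains fewer, the claim is immediate. □

Fix an item set $P$, to be thought of as the purchases of some plan. Call an item set $C$ *readable* if

$$w_x>w(\{x'\in C\cap P:x'<x\})\qquad\text{for all }x\in C\setminus P.$$

**Lemma 4.2** *Subsets of readable sets are readable. If $C$ is readable, then $\mathrm{Fill}(C,w(C\cap P))=C\cap P$.*

*Proof:* The first claim is clear. For the second, suppose that the scan is correct until it reaches $x$. The remaining budget is then $w(\{x'\in C\cap P:x'\le x\})$. This is at least $w_x$ if $x\in P$, and less than $w_x$ otherwise. □

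To produce readable sets, we sweep each heavy path from its top, starting with an empty *pool*. A swept item of the path is *open* if it is outside $P$ and has not been marked. The step at item $y$ has two parts:

1. If $y\in P$, add it to the pool. Otherwise $y$ becomes open.
2. Look for open items $q$ such that the pool items smaller than $q$ have total weight at least $w_q$. If there are any, mark the largest such $q$, delete all pool items smaller than $q$, and record the *event* $(q,y)$.

**Lemma 4.3** *The set $Z$ of marked items is disjoint from $P$, and $w(Z)\le w(P)$. After each step, the pool and the open items together form a readable set.*

*Proof:* Marking $q$ deletes weight at least $w_q$ from the pool, and an item of $P$ is deleted at most once. This proves the bound.

If a step has no event, readability is exactly the failure of the test in part 2. Suppose that it marks $q$. Open items larger than $q$ failed the test, and still fail it after the deletion. For an open item smaller than $q$, no smaller pool item remains. □

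For an item set $E$, let $R_v(E)$ be the window of those items of $\pi(v)$ that are larger than all items of $E\cap\pi(v)$. The next result says that, after a few spare purchases $E$, the original purchases in these windows always have a description.

**Proposition 4.4** *For every item set $P$, there is a set $E$ disjoint from $P$ such that $w(E)\le2w(P)/L$ and $P\cap R_v(E)\in\mathcal F$ for every node $v$.*

*Proof:* Color the marked set $Z$ by Lemma 4.1, and let $E_1$ be a class of least weight. Then $w(E_1)\le w(P)/L$.

For each heavy path $H$, consider the proper ancestors of its top item that lie outside $P$ and have weight at most $w(P\cap H)/L$. If there are any, put the largest into $E_2$. Heavy paths are disjoint, so $w(E_2)\le w(P)/L$. Set $E=E_1\cup E_2$.

Fix $v$ and let $R=R_v(E)$. We construct a description of $P\cap R$.

*The list.* List all events $(q,y)$ with $y\in\pi(v)$ and $q\in R$, in the order in which the items $y$ occur along $\pi(v)$. The items $q$ are distinct elements of $Z\cap R_v(E_1)$, so there are fewer than $L$ of them. In (c), choose the special items that belong to $P$.

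*The cells are readable.* Let $x\in R$ be non-special, and consider the sweep steps at items of $\pi(v)$. We make two observations.

- If $x\notin P$, none of these steps marks $x$. Otherwise that event would be listed, and $x$ would be special.
- If $x\in P$ and one of these steps deletes $x$ through an event $(q,y)$, then $q\in\pi(v)$ and $q>x$. Hence $q\in R$, the event is listed, and (1) holds for it.

Every $x\in C_j$ is swept strictly before $y_j$, since $x\preceq y_j$ and $x$ is not special. No earlier listed event satisfies (1) for $x$. By the observations, just before the step at $y_j$, each item of $C_j$ is open or in the pool. Likewise, each item of $C'_r$ is open or in the pool after the step at the last item of $H_r\cap\pi(v)$.

By Lemmas 4.2 and 4.3, all cells are readable. In particular, the budget $\theta_j=w(C_j\cap P)$ recovers $C_j\cap P$.

*The remaining budgets.* For $r=0,\dots,h$, let $a_r\ge1$ be the least power of two such that

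$$La_r>w(P\cap H_{r'})\qquad\text{for all }r'\text{ with }r<r'\le h.$$

These numbers are non-increasing and at most $B^2$.

We claim that every $x\in R\cap H_r$ with $w_x<a_r$ belongs to $P$. Since $w_x$ is a power of two, minimality of $a_r$ gives $Lw_x\le w(P\cap H_{r'})$ for some $r'>r$. Also, $x$ is a proper ancestor of the top of $H_{r'}$. If $x\notin P$, then $H_{r'}$ contributed to $E_2$ an item of $\pi(v)$ at least as large as $x$. This contradicts $x\in R$ and proves the claim.

Finally, let $\theta'_r=w(\{x\in C'_r\cap P:w_x\ge a_r\})$. It is a multiple of $a_r$, and $\theta'_r\le w(P\cap H_r)<La_{r-1}$. It is therefore allowed in (d). By the claim and Lemma 4.2, the description recovers $C'_r\cap P$ as well. □

We now use the spare purchases to absorb rounding errors. For a vector of levels, write $|\ell|=\sum_v\ell_v$. Capacities at the parent of the root are taken to be zero.

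**Proposition 4.5** *Let $\ell$ be any vector of levels, and let $K_v=\sum_{v'\preceq v}g_{v'}(\ell_{v'})$. There are levels $\ell'\ge\ell$ with $|\ell'-\ell|\le9|\ell|/L$, and a grid point $k_v$ at each node, such that*

$$K_v\le k_v\le k_{v^-}+g_v(\ell'_v)\qquad\text{for all }v. \tag{4}$$

*Proof:* Let $\hat\ell_v$ be the least power of two that is at least $\ell_v$, with $\hat\ell_v=0$ if $\ell_v=0$. Put

$$P=\{(v,a):a\le\hat\ell_v\},\qquad f_v=g_v(\hat\ell_v)-g_v(\ell_v)\in\mathcal U.$$

Then $w(P)\le4|\ell|$. The item sizes telescope, so

$$K_v=\sum_{v'\preceq v}g_{v'}(0)+u(P\cap\pi(v))-\sum_{v'\preceq v}f_{v'}. \tag{5}$$

*Raising the levels.* Take $E$ from Proposition 4.4. For each $(v,a)\in E$, raise the level at $v$ to at least $a$. The total increase is at most $w(E)\le8|\ell|/L$. Since $(v,a)\notin P$, we have $\ell_v\le\lfloor a/2\rfloor$. The capacity gained at $v$ is therefore at least the size of $(v,a)$.

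Next, order all nodes by $f_v$, with a fixed tie-breaking rule, and color them by Lemma 4.1. Choose the class with the least sum of $\hat\ell_v-\ell_v$, and raise the levels in that class to at least $\hat\ell_v$. As $\hat\ell_v-\ell_v\le\ell_v$, this adds at most $|\ell|/L$. Call the resulting levels $\ell'$.

*Finding an anchor.* Define

$$\gamma_v=g_v(\ell'_v)-g_v(\ell_v),\qquad\sigma_v=\max_{v'\preceq v}\gamma_{v'}\in\mathcal U.$$

Every item of $\pi(v)\setminus R_v(E)$ has size at most $\sigma_v$. By Lemma 4.1, fewer than $L$ nodes $v'\preceq v$ have $f_{v'}>\sigma_v$.

In (5), retain only the items in $R_v(E)$ and the terms $f_{v'}>\sigma_v$. By Proposition 4.4, the result is an anchor $\omega_v$. We have dropped at most $M$ added terms and at most $N\le M$ subtracted terms, each at most $\sigma_v$. Hence

$$|K_v-\omega_v|\le BM\sigma_v. \tag{6}$$

The factor $B$ will be needed only in Section 5.

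*Choosing the grid points.* Let $t_v\in\{1,\dots,N\}$ be the number of nodes on the root path to $v$. By (2) and (6), there is a grid point $k_v$ with

$$\frac{N-t_v}{N}\,\sigma_v\le k_v-K_v\le\frac{N-t_v+1}{N}\,\sigma_v. \tag{7}$$

When $\sigma_v=0$, take $k_v=\omega_v=K_v$. The first inequality in (4) follows from (7). The second is equivalent to

$$k_v-K_v\le k_{v^-}-K_{v^-}+\gamma_v.$$

If $\sigma_v=\gamma_v$, this holds because $k_v-K_v\le\sigma_v$ and $k_{v^-}\ge K_{v^-}$. Otherwise $\sigma_v=\sigma_{v^-}$, and it holds because the upper bound in (7) at $v$ equals the lower bound at $v^-$. □

The main results follow.

**Theorem 4.6** *Given an instance of* (MEP), *$\varepsilon\in(0,1]$, and $\Lambda>0$, the algorithm uses $(2N/\varepsilon)^{O(m\Delta/\varepsilon)}$ operations and evaluations, and returns a plan with*

$$z(b^H)\le z(b)+\varepsilon\Lambda\qquad\text{for every plan }b\text{ with }\textstyle\sum_vb_v\le\Lambda.$$

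*Proof:* Set $\ell_v=\lceil b_v/\eta\rceil\le B$. Then

$$\eta|\ell|\le\sum_vb_v+\varepsilon\Lambda/2\le2\Lambda.$$

For each coordinate $i$, let $\ell^i_v=\ell_v$ if that coordinate of $A_v$ is non-constant, and $\ell^i_v=0$ otherwise. The levels $\ell^i$ supply the same capacity in coordinate $i$ as $\ell$, and $\sum_i|\ell^i|\le\Delta|\ell|$.

Apply Proposition 4.5 to each $\ell^i$. Let $\ell''$ be the componentwise maximum of $\ell$ and the $m$ resulting level vectors. Then

$$\eta|\ell''-\ell|\le9\Delta\eta|\ell|/L\le\varepsilon\Lambda/2.$$

By (4), the levels $\ell''$ and the grid points are admissible choices in (3). The grid points dominate the capacities of $b$, so their operating costs are no higher. Thus $\Phi_{\rm root}(0)\le z(b)+\varepsilon\Lambda$, and Proposition 3.2 applies. □

**Corollary 4.7** *For every fixed number of facilities,* (SCAP) *on an explicit scenario tree has a PTAS. In time $(2N/\varepsilon)^{O(m/\varepsilon)}$ times a polynomial in the input length, it finds a feasible solution of cost at most*

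$$z^*+\varepsilon I^*\le(1+\varepsilon)z^*.$$

*Here $N$ is $m$ times the number of nodes of the scenario tree, and $I^*$ is the expected investment of some optimal solution.*

*Proof:* Fix optimal values of $Y$, and take an optimal vertex of the remaining linear program. Its investment $I^*$ has polynomial encoding length. Hence $I^*=0$ or $2^{-\tau}\le I^*\le2^\tau$, for a computable integer $\tau$ polynomial in the input length.

If $I^*=0$, the plan $b=0$ is optimal. Otherwise, some power of two $\Lambda\in[2^{-\tau},2^\tau]$ satisfies $I^*\le\Lambda\le2I^*$. Run the algorithm with accuracy $\varepsilon/2$ for each power of two in this range, and return the best plan found, including $b=0$. Theorem 4.6 gives the error bound. All grid points have polynomial encoding length, and each evaluation of $Q_v$ is a linear program. □

## 5 Capacity Expansion under Markovian Uncertainty

A tree that branches in every period has size exponential in the horizon $n$. In this section, we avoid building it. Let the costs and demands of (SCAP) in period $t$ be functions of the state $\xi_t$ of a finite Markov chain with explicitly given transition matrices. Decisions in period $t$ may depend on $\xi_1,\dots,\xi_t$. We use the following conditions, with given parameters $\rho,\lambda\ge1$.

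(M1) The bounds $U_{it}$ are deterministic.

(M2) There are given nominal costs with $\alpha_{it}\le\alpha_{it}(\xi)\le\rho\alpha_{it}$ and $\beta_{it}\le\beta_{it}(\xi)\le\rho\beta_{it}$ for all states $\xi$.

(M3) $c:=\max_{i,t}(\beta_{it}+\alpha_{it}U_{it})\le\lambda z^*$.

(M4) For each facility, the positive bounds $U_{it}$ differ by a factor of at most $\lambda$.

The nodes now form a single path, but the purchases along it are random. The sweep of Section 4 may mark an item long after passing it, which would violate non-anticipativity. We therefore need a substitute for Proposition 4.4.

Consider a path of $N\le B/2$ nodes, with items as in Section 3.1. Disregard items of size zero, and assign to every other item $x$ the *scale* $\lfloor\log_Bu_x\rfloor$. Suppose that at most $2^{D-1}$ scales occur, where $D$ is a positive integer with $D\le L$. A random item set is *non-anticipative* if its items at each node are determined by the information available there.

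**Lemma 5.1** *One can list, in time $B^{O(L)}$, a family $\mathcal F'$ with the following property. For each non-anticipative set $P$, there is a non-anticipative set $E$, disjoint from $P$, with $\mathbb E\,w(E)\le D\,\mathbb E\,w(P)/L$. In every realization and for every $v$, the items of $P\cap\pi(v)$ whose scale exceeds all scales in $E\cap\pi(v)$ form a member of $\mathcal F'$.*

*Proof:* Number the scales in increasing order, and consider the dyadic intervals of $\{1,\dots,2^{D-1}\}$. Each scale lies in $D$ of them. Every upper interval is a disjoint union of at most $D$ of them.

Each dyadic interval keeps an account, initially zero, and processes the items of its scales in path order. If $x\in P$, it adds $w_x$ to the balance. If $x\notin P$ and the balance is at least $w_x$, it marks $x$ and subtracts $w_x$.

The set $Z$ of items marked by some account is non-anticipative, and $w(Z)\le Dw(P)$. Color it by Lemma 4.1, which preserves non-anticipativity. Let $E$ be the class of least expected weight.

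An account's history can be read backward from its current balance and the items it has marked. If it marked the last item $x$, add $w_x$ back. Otherwise, $x\in P$ exactly when the balance after $x$ is at least $w_x$; in that case subtract $w_x$. Repeating this recovers all items of $P$ that the account has processed.

The items of $\pi(v)$ whose scale exceeds all scales in $E\cap\pi(v)$ include fewer than $L$ elements of $Z$. They are partitioned among at most $D$ accounts. Their intersection with $P$ is thus determined by $v$, the upper interval of scales, at most $D$ integer balances in $[0,B^2]$, and the fewer than $L$ items marked by these accounts. Let $\mathcal F'$ contain the sets decoded from all such data. □

**Theorem 5.2** *Let $\varepsilon\in(0,1]$ and $G=2mn\lambda\rho/\varepsilon$. Under* (M1)–(M3), *a feasible non-anticipative policy of expected cost at most $(1+\varepsilon)z^*$ can be computed in time $G^{O(m\rho\log G/\varepsilon)}$ times a polynomial in the input length. If* (M4) *also holds, the first factor improves to $G^{O(m\rho/\varepsilon)}$.*

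*Proof:* We obtain the ratio $1+4\varepsilon$, which suffices after rescaling $\varepsilon$. If $c=0$, it is optimal to buy everything, so let $c>0$.

*Discretization.* Split each period into $m$ nodes, one per facility, so that $N=mn$. At node $v$, write $\nu_v(X)=\beta_v\mathbf 1[X>0]+\alpha_vX$ for the nominal cost. Let $X^*$ be an optimal policy. Its expected nominal investment $I$ is at most $\min\{z^*,Nc\}$.

We try the values $\Lambda=2^jc/\lambda$ for $0\le j\le\lceil\log(N\lambda)\rceil$. By (M3), the least of these with $\Lambda\ge I$ satisfies $\Lambda\le2z^*$. Consider this value.

Let $B$ be the least power of two with $B\ge G$, and set $\eta=\lambda\Lambda/B$. Then $c\le\eta B$ and $2N\rho\eta\le\varepsilon\Lambda$. Let $g_v(\ell)$ be the largest multiple $X$ of $U_v/B$ in $[0,U_v]$ with $\nu_v(X)\le\eta\ell$.

Rounding $X_v^*$ up to a multiple of $U_v/B$ adds at most $c/B\le\eta$ to its nominal cost. Rounding that cost up to a multiple of $\eta$ gives non-anticipative levels $\ell_v\le B$ with

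$$g_v(\ell_v)\ge X^*_v,\qquad\eta\ell_v\le\nu_v(X_v^*)+2\eta. \tag{8}$$

In particular, $\eta\,\mathbb E|\ell|\le2\Lambda$.

*The grid.* There are at most $B^2$ items, so we may take $D=1+2\log B$. Under (M4), the positive item sizes of a facility differ by a factor of at most $\lambda B\le B^2$, so we may take $D=3$. Put $L=\lceil10D\rho/\varepsilon\rceil$, and build the grid (2) from $\mathcal F'$.

For each facility, set the levels at the other facilities' nodes to zero and repeat the proof of Proposition 4.5 in every realization, with two changes. Take $E$ from Lemma 5.1, and choose the color of the nodes by least *expected* increase.

The items dropped from (5) now have size zero, or a scale no higher than that of some item of $E\cap\pi(v)$. Their sizes are at most $B\sigma_v$. Therefore (6) still holds, and so does (4). Taking the least grid point that satisfies (7), all choices at $v$ depend only on the levels up to $v$. Combining the facilities gives non-anticipative grid points and levels $\ell'\ge\ell$ with

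$$\eta\,\mathbb E|\ell'-\ell|\le\frac{4D+1}{L}\,2\Lambda\le\varepsilon\Lambda/\rho. \tag{9}$$

*The cost.* By (M2), increasing a purchase raises its true cost by at most $\rho$ times the increase in its nominal cost. By (8) and (9), buying $g_v(\ell'_v)$ instead of $X_v^*$ adds at most $2N\rho\eta+\varepsilon\Lambda\le4\varepsilon z^*$ in expectation. The operating costs at the grid points are no higher than under $X^*$.

Now solve (3) with the Markov state as an additional argument. Charge the true cost of $g_v(\ell)$ in place of $\eta\ell$, and replace the sum over children by a conditional expectation. Backward induction optimizes over all non-anticipative choices of levels and grid points, so its value is at most $(1+4\varepsilon)z^*$. As in Proposition 3.2, the resulting policy is feasible and costs no more than this value. We return the policy of least value over all $\Lambda$.

The recursion has $B^{O(mL)}$ entries per Markov state. Its finite values have a common denominator whose length is at most $B^{O(mL)}$ times a polynomial in the input length. The time bounds follow. □

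## 6 Lower Bounds

In this section, we show the limits of these results. The first reduction adapts a classical argument for two-dimensional knapsack problems (Korte & Schrader 1981).

**Proposition 6.1** *Unless $\mathcal P=\mathcal{NP}$,* (SCAP) *has no fully polynomial-time approximation scheme, even with two facilities, three products, and one scenario. Under the same hypothesis, it has no constant-factor polynomial-time approximation when $m$ is part of the input.*

*Proof:* Throughout, let $\beta=1$, $\alpha=\delta=0$, and $X_{i0}=0$, with yields in $\{0,1\}$. The cost is then the number of set-ups.

It is $\mathcal{NP}$-complete to decide whether positive integers $c_1\le\dots\le c_n$ split into two parts of equal cardinality and equal sum (Garey & Johnson 1979). Let $V=nc_n+1$ and $U_{1t}=U_{2t}=u_t=V+c_t$. Since $V>\sum_tc_t$, such a split exists exactly when the $u_t$ split into two parts of equal sum.

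Both facilities make product 0, and only facility $i$ makes product $i$, for $i=1,2$. In period $t<n$, product 0 has demand $u_1+\dots+u_t$. In period $n$, products 1 and 2 each have demand $(u_1+\dots+u_n)/2$. All other demands are zero. Buying everything is feasible, and a split gives a solution of cost $n$.

Conversely, every feasible solution makes at least $t$ set-ups by period $t$, because $(t-1)(V+c_n)<tV$. Its $t$th set-up therefore adds at most $u_t$. If there are only $n$ set-ups, the final demands force equality for every $t$, and the two facilities define a split. An approximation with $\varepsilon<1/n$ thus decides the question.

With one period, unit demands, and each $U_i$ equal to the number of products, (SCAP) is the set cover problem. That problem has no constant-factor approximation unless $\mathcal P=\mathcal{NP}$ (Dinur & Steurer 2014). □

**Proposition 6.2** *Let $m=2h$, $\varepsilon=1/(2r)$, and $N=hrs$, for positive integers $h,r$ and $s\ge2$. Every deterministic algorithm that approximates* (MEP) *with $\Delta=2$ within a factor $1+\varepsilon$ needs, on some path with $N$ nodes, at least*

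$$(4\varepsilon N/m)^{m/(8\varepsilon)}-1$$

*evaluations of the operating costs.*

*Proof:* Group the coordinates into $h$ pairs, and let $V=s^r$. For each pair $i$, each $e\in\{0,\dots,r-1\}$, and each $j\in\{0,\dots,s-1\}$, create a node. An outlay of at least 1 at this node adds $(V+js^e,V-js^e)$ to pair $i$, and a smaller outlay adds nothing.

For a capacity vector $K$, let $n_i(K)$ be the sum of its two coordinates in pair $i$, divided by $2V$ and rounded up. Call $K$ *small* if $\sum_in_i(K)\le rh+h/2$.

For $T\in\{0,\dots,V-1\}^h$, let the target $K^T$ equal $(rV+T_i,rV-T_i)$ in pair $i$. At the last node, let $Q(K)=\infty$ if $K$ is small and does not dominate $K^T$, and let $Q(K)=0$ otherwise. This function is non-increasing. All other operating costs vanish.

Writing each $T_i$ in base $s$ gives a plan of cost $rh$. Any plan of cost at most $(1+\varepsilon)rh=rh+h/2$ ends with a small vector, which must dominate $K^T$.

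If a small vector $K$ dominates $K^T$, then all $n_i(K)\ge r$, with equality for at least $h/2$ pairs. In those pairs $K$ equals $K^T$. Hence a small vector dominates at most a fraction $s^{-rh/2}$ of the targets.

Answer $\infty$ to every small query at the last node, and 0 to all other queries. If the algorithm stops after fewer than $s^{rh/2}-1$ queries, some target is consistent with every answer and makes its output fail. Finally, $s=4\varepsilon N/m$ and $rh/2=m/(8\varepsilon)$. □

The exponent in Theorem 4.6 is therefore of the right order for $\Delta=2$. Proposition 6.2 does not cover $\Delta=1$. We leave open whether (SCAP) with fixed $m$ can be approximated in time $f(\varepsilon)$ times a fixed polynomial, and whether Theorem 5.2 remains polynomial without (M4).

## References

Ahmed, S., King, A. J. & Parija, G. (2003). A multi-stage stochastic integer programming approach for capacity expansion under uncertainty. *Journal of Global Optimization*, Vol. 26.

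Ahmed, S. & Sahinidis, N. V. (2003). An approximation scheme for stochastic integer programs arising in capacity expansion. *Operations Research*, Vol. 51.

Aouad, A. & Segev, D. (2023). An approximate dynamic programming approach to the incremental knapsack problem. *Operations Research*, Vol. 71.

Chakrabarty, D., Grant, E. & Könemann, J. (2010). On column-restricted and priority covering integer programs. *Proceedings of IPCO*.

Chen, W., Dawande, M. & Janakiraman, G. (2014). Fixed-dimensional stochastic dynamic programs: An approximation scheme and an inventory application. *Operations Research*, Vol. 62.

Dinur, I. & Steurer, D. (2014). Analytical approach to parallel repetition. *Proceedings of STOC*.

Frieze, A. M. & Clarke, M. R. B. (1984). Approximation algorithms for the $m$-dimensional 0–1 knapsack problem: Worst-case and probabilistic analyses. *European Journal of Operational Research*, Vol. 15.

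Garey, M. R. & Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Halman, N., Klabjan, D., Li, C.-L., Orlin, J. & Simchi-Levi, D. (2014). Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, Vol. 28.

Halman, N. & Nannicini, G. (2019). Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states. *SIAM Journal on Optimization*, Vol. 29.

Hochbaum, D. S. & Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, Vol. 32.

Huang, K. & Ahmed, S. (2009). The value of multistage stochastic programming in capacity planning under uncertainty. *Operations Research*, Vol. 57.

Korte, B. & Schrader, R. (1981). On the existence of fast approximation schemes. In *Nonlinear Programming 4*. Academic Press.

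Singh, K. J., Philpott, A. B. & Wood, R. K. (2009). Dantzig–Wolfe decomposition for solving multistage stochastic capacity-planning problems. *Operations Research*, Vol. 57.

Sleator, D. D. & Tarjan, R. E. (1983). A data structure for dynamic trees. *Journal of Computer and System Sciences*, Vol. 26.

Taghavi, M. & Huang, K. (2016). A multi-stage stochastic programming approach for network capacity expansion with multiple sources of capacity. *Naval Research Logistics*, Vol. 63.

van Hoesel, C. P. M. & Wagelmans, A. P. M. (2001). Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, Vol. 26.

Yu, X. & Shen, S. (2024). On the value of risk-averse multistage stochastic programming in capacity planning. arXiv:2411.01370.

Zou, J., Ahmed, S. & Sun, X. A. (2019). Stochastic dual dynamic integer programming. *Mathematical Programming*, Vol. 175.
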